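# Sharp Thresholds in the Training Dynamics of Transformers Recognizing Word Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

A theory of transformer training should say how much data is needed, how fast the test loss falls, and when attention starts to matter. We answer these questions for the word co-occurrence model of Yang, Kailkhura, Wang and Liang, in which gradient flow trains the key, query, value and MLP matrices together from random initialization. For sentences of length $L$, their main theorem gives loss $1/\mathrm{poly}(m)$ at a polynomial time, provided the width $m$ and the sample size $n$ are both $\tilde\Omega(L^2)$. We reduce the required width to nearly linear in $L$ and show that generalization has a sharp threshold at $n=3L$. We compute the exponent of the test loss and give a closed formula for the learned attention matrix. Attention stays almost uniform until time $\exp\tilde\Theta(\sqrt L\,m^{3/4}+L\sqrt{mm_1})$, where $m_1$ is the MLP width, and then departs from uniform. We determine the leading constant in this exponent. The test loss decays like a power of time over this whole period above a second sharp threshold, $n=(10+4\sqrt7)L$. Finally, the training loss tends to zero at rate $1/(t\log t)$, and this rate cannot be improved.

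## 1 Introduction

Transformers [VSP+17] underlie current language models, yet their training is understood only in simple cases. Even with one layer, most analyses merge the key and query matrices, freeze some weights, or start from a special point. Yang, Kailkhura, Wang and Liang [YKWL24] avoided these devices for a basic language task: deciding whether two given words both occur in a sentence.

Their main theorem [YKWL24, Theorem 3.3] finds a time $\mathrm{poly}(m)$ at which the training and test losses are $1/\mathrm{poly}(m)$. It also gives the signs and orders of four attention coefficients. It requires $n,m\ge\tilde\Omega(L^2)$, and attention is still almost uniform when its analysis ends. This leaves three questions. Is the quadratic cost necessary? What happens under longer training? Does attention ever move appreciably?

We keep their data, architecture, initialization and algorithm, and prove the following.

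- **Sharp sample complexity.** Width $\tilde\Omega(\max\{m_1,L\})$ and $n\ge(3+\epsilon)L$ samples suffice for the same loss guarantee. With $L\le n\le(3-\epsilon)L$ samples, the model fits the training set but has test error close to $1/3$.
- **Exact laws over an exponentially long period.** We compute the exponents of both losses, the learned attention matrix, and the time at which attention stops being uniform. For $n\ge21L$, the test loss reaches $\exp(-\tilde\Omega(\sqrt L\,m^{3/4}+L\sqrt{mm_1}))$.
- **Training after attention moves.** We bound the training loss at all times and find its asymptotic order. For $n\gg L^2\log^2m$, the test error also stays small for a further period after attention has moved.

### 1.1 Related Work

**Training transformers.** The closest work is [YKWL24], and we know of no later improvement of its guarantee. An output layer that learns before attention also appears in [HLY25] for regular languages, and in [HG26] for detecting one symbol with a prescribed three-step schedule. Chen and Luo [CL25] derive a linear key-query equation and rank collapse, assuming that the other weights have become quasi-stationary. Our key-query equation has the same form, but we prove its validity along the true flow. Varre, Rofin and Flammarion [VRF26] prove that attention becomes one-hot in a reduced model with one target and free scores. Signal-to-noise conditions for benign overfitting of attention with Gaussian noise are given in [JHZ+24, MSX+24].

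**Implicit bias.** Logistic regression approaches the maximum-margin direction [SHN+18]. Shamir [Sha22] showed that nearly orthogonal noise turns the maximum-margin problem into a squared-hinge problem on the signal coordinates. Problem (1) below is an instance of that reduction. We also use balancedness identities [DHL18], the hyperbolic solutions of two-factor linear dynamics [SMG14], and the dual view of margin maximization [JT21]. Our last phase adapts the monotone normalized margin of Lyu and Li [LL20]. None of our proofs relies on a result of [YKWL24].

## 2 Problem Setting

**Notations.** We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_F$ and $\|\cdot\|$ for the Euclidean, $\ell_1$, Frobenius and operator norms, and $x_+=\max\{x,0\}$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $A$ in Condition 1. The symbol $o(1)$ refers to $m\to\infty$. Tildes hide powers of $\Lambda=\log(md/\delta)$, where $\delta\in(0,1)$ is the failure probability.

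### 2.1 Data Model

**Definition 2.1 (Data distribution [YKWL24]).** The vocabulary is an orthonormal basis $\mu_1,\dots,\mu_d$ of $\mathbb R^d$. Every sentence $X=[x_1,\dots,x_L]$ contains the common word $\mu_3$ once. It has one of four types:

| Type | Target words present (once each) | Label $y$ | Probability |
|---|---|---|---|
| 1 | $\mu_1,\mu_2$ | $+1$ | $1/2$ |
| 2 | $\mu_1$ | $-1$ | $1/6$ |
| 3 | $\mu_2$ | $-1$ | $1/6$ |
| 4 | none | $-1$ | $1/6$ |

These words occupy uniformly random positions. The other positions are filled independently and uniformly from the *irrelevant* words $\mu_4,\dots,\mu_d$.

Let $I_k\subset[n]$ index the training sentences of type $k$. The training set is fixed independently of the initialization, and we keep the assumption of [YKWL24] on it.

**Assumption 1.** We have $|I_1|=n/2$ and $|I_2|=|I_3|=|I_4|=n/6$. No irrelevant word occurs twice in the training set.

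### 2.2 Transformer Architecture and Training

With $W_K,W_Q,W_V\in\mathbb R^{m\times d}$, $W\in\mathbb R^{m_1\times m}$ and fixed signs $a\in\{\pm1\}^{m_1}$, the model is
$$F(X)=\sum_{l=1}^L a^\top WW_VX\,\mathrm{Softmax}\Big(\frac{X^\top W_K^\top W_Qx_l}{\sqrt m}\Big).$$
Its linear MLP function is $G(\mu)=a^\top WW_V\mu$.

**Initialization.** All trainable entries are independent centered Gaussians. The variance is $\sigma_1^2$ in $W$ and $\sigma_0^2$ in $W_K,W_Q,W_V$.

**Training.** All four matrices follow the gradient flow of
$$\widehat{\mathcal L}=\frac1n\sum_i\ell\big(y_iF(X^{(i)})\big),\qquad \ell(z)=\log(1+e^{-z}).$$
The test loss is $\mathcal L=\mathbb E\,\ell(yF(X))$, and the test error is $\mathrm{err}=\mathbb P(yF(X)\le0)$.

**Condition 1.** Fix $A\ge1$ and put $B=2A+20$. The width $m$ exceeds a constant depending on $A$, and:

- $m\ge\Lambda^B\max\{m_1,L\}$, $\;L\ge\Lambda^B$, $\;d\ge\Lambda^BL^2$ and $n\ge L$.
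- The numbers $\sigma_0^2Lm$ and $\sigma_1^2m_1$ lie in $[\Lambda^{-A},\Lambda^A]$, and their product is at most $1/\Lambda$.

This is the condition of [YKWL24] with the logarithms made explicit, and with $L^2$ replaced by $L$ in the bounds on $m$ and $n$. The bound on the product keeps the initial output bounded, as in that paper. The bound on $d$ holds automatically there, because $d\ge n(L-3)$.

## 3 Main Results

**Challenges.** When $n\asymp L$, the irrelevant words carry a constant fraction of the training margin, so they cannot be treated as an error. The margins also become polynomially large. A small relative error in a margin can then change that sample's gradient by an exponential factor. Finally, the MLP weights may grow far beyond their initial size before attention moves.

**General idea.** We follow the *accumulated* gradient weight of each sample, on a clock that absorbs the growth of the MLP. These weights approach the dual solution of a three-dimensional convex problem, even under such errors. That solution then determines the key-query dynamics.

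Put
$$\kappa=n/L,\qquad \lambda=\sigma_1^2mm_1,\qquad \xi=\sigma_0^2m .$$
The signed patterns of the four types are $\pi_1=(1,1,1)$, $\pi_2=-(1,0,1)$, $\pi_3=-(0,1,1)$ and $\pi_4=-(0,0,1)$. Let $(\theta_1,\theta_2,\theta_3)$ minimize
$$\frac12|x|^2+\sum_{k=1}^4\frac{|I_k|}{2L}(1-\pi_k\cdot x)_+^2\qquad\text{over }x\in\mathbb R^3. \tag{1}$$
By Lemma E.1, $\theta_2=\theta_1$ and
$$(\theta_1,-\theta_3)=\begin{cases}\dfrac{(6\kappa^2+6\kappa,\ 8\kappa^2)}{5\kappa^2+39\kappa+18},&\kappa\le\frac{13+\sqrt{193}}2,\\[2ex]\dfrac{(2\kappa^2+4\kappa,\ 3\kappa^2-2\kappa)}{\kappa^2+24\kappa+12},&\text{otherwise.}\end{cases} \tag{2}$$
Two exponents will govern the test loss:
$$\alpha=-\theta_1-\theta_3,\qquad \alpha'=\theta_1-1 .$$
By (2), **$\alpha$ has the sign of $\kappa-3$, and $\alpha'$ has the sign of $\kappa-(10+4\sqrt7)$.** Both equal $1-O(1/\kappa)$.

The dual solution is described by
$$\gamma_k=\pi_k\cdot(\theta_1,\theta_2,\theta_3),\qquad \beta_k=\frac{|I_k|}{L}(1-\gamma_k)_+,\qquad \beta=\sum_k\beta_k,\qquad w_i^*=\frac{\beta_k}{\beta|I_k|}\quad(i\in I_k).$$
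Let $\zeta_i=y_i\sum_lx_l^{(i)}$, and define
$$\Gamma=\beta\sum_{j=1}^3\theta_j\,\mu_j\sum_{i:\,\mu_j\in X^{(i)}}w_i^*\zeta_i^\top,\qquad \sinh(\chi\Gamma)=\sum_{q\ge0}\frac{\chi^{2q+1}}{(2q+1)!}(\Gamma\Gamma^\top)^q\Gamma .$$
We measure progress by $\rho(t)=\log(1/\widehat{\mathcal L}(t))$. When $\rho>0$, put $\eta=(\log m)^{-4}+\rho^{-1/2}$, and define $\chi(t)$ by $\rho=P(\chi)$, where
$$P(\chi)=\sqrt{L\sqrt m\,\chi\,\big(\lambda+\beta m_1L\sqrt m\,\chi\big)} .$$
The critical value of $\rho$ is
$$\rho_\star=P\Big(\frac{\log(\sqrt m/\xi)}{\|\Gamma\|}\Big)=\tilde\Theta\big(\sqrt L\,m^{3/4}+L\sqrt{mm_1}\big).$$

Under Assumption 1 and Condition 1, the next four theorems hold together with probability at least $1-\delta$ over the initialization.

**Theorem 3.1 (Phases 1 and 2).** There are times $T_1<T_2<T_3$, with $T_1=O(1/\lambda)$ and with both $\log T_2$ and $\log T_3$ equal to $(1+o(1))\rho_\star$, such that:

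- For $t\in[T_1,T_3]$, $\;\rho=(1+O(\eta))\log(\lambda t)$.
- For $t\in[T_1,T_3]$ and $j\le3$, $\;G(\mu_j)=(\theta_j+O(\eta))\rho$.
- For $t\le T_2$, every attention probability in every sentence is $(1+o(1))/L$.

We call $[0,T_1]$, $[T_1,T_2]$ and $[T_2,\infty)$ Phases 1, 2 and 3. The analysis of [YKWL24] covers Phase 1 and a polynomially long part of Phase 2.

**Theorem 3.2 (Sharp Thresholds for Generalization).** For $t\in[T_1,T_2]$:

1. If $\kappa>3$, then $\mathrm{err}=O(\eta/\alpha)$. If $\kappa<3$, then $\mathrm{err}=\frac13+O(\eta/|\alpha|)$.
2. If $\rho\le n$, then $\log(1/\mathcal L)=(\alpha_++O(\eta))\rho$.
3. In all cases, $(\alpha'_+-C\eta)\rho\le\log(1/\mathcal L)\le(\alpha'_++C\eta)\rho+L\Lambda$.

Moreover, if $\kappa\le3-\epsilon$ and $m$ is large in terms of $\epsilon>0$, then $\mathcal L\ge c(\epsilon)>0$ on all of $[0,T_2]$.

At polynomial times, $\rho=O(\log m)\le n$. Item 2 therefore gives the loss guarantee of [YKWL24] whenever $n\ge(3+\epsilon)L$. Below $3L$, stopping early does not restore it.

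Item 3 describes late times, when rare sentences made of memorized words dominate the test loss. If $\kappa\ge10+4\sqrt7+\epsilon$, then
$$\mathcal L(T_2)=e^{-(\alpha'+o(1))\rho_\star}.$$
If $\kappa\le10+4\sqrt7$, then $\mathcal L(T_2)\ge e^{-o(\rho_\star)}$.

**Theorem 3.3 (Attention).** Let $C_{j,l}(t)$ be the change of $\mu_j^\top W_K^\top W_Q\mu_l$ since initialization. For $t\in[T_1,T_3]$, all $j,l\in[d]$ and $\chi=\chi(t)$,
$$\big|C_{j,l}-\xi\,\mu_j^\top\sinh(\chi\Gamma)\mu_l\big|\le C\xi\sinh(\chi\|\Gamma\|)\Big(\frac1{\log m}+\rho^{-1/4}+\frac{\xi e^{\chi\|\Gamma\|}}{\sqrt m}\Big).$$
At time $T_3$, in every positive training sentence, each target word gives attention at least $(1+c)/L$ to the other target word and at most $(1-c)/L$ to the common word.

Thus the near-uniformity in Theorem 3.1 ends at $\log t=(1+o(1))\rho_\star$. At polynomial times, the leading term of the learned matrix is $\xi\rho^2\Gamma/(\lambda L\sqrt m)$. In the regime $\kappa\to\infty$ of [YKWL24], $\Gamma$ concentrates on its upper-left block, which tends to
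$$\begin{pmatrix}4&14&4\\14&4&4\\-6&-6&9\end{pmatrix},\qquad\text{and}\qquad\|\Gamma\|\to\frac{\sqrt{929}+\sqrt{89}}2 .$$
This identifies the four coefficients studied there, including their growth like $\rho^2$, and the other five as well. For coefficients involving an irrelevant word, the polynomial-time upper bound of [YKWL24] can be finer than our error term. We do not claim to improve that bound.

**Theorem 3.4 (Phase 3).**

1. For all $t\ge0$, $\;\widehat{\mathcal L}(t)\le C/(1+\lambda t)$. Moreover,
$$0<\limsup_{t\to\infty}\,(t\log t)\,\widehat{\mathcal L}(t)<\infty .$$
2. If $t\ge T_2$ and $\chi(t)\le\frac cL\min\{\sqrt n,\sqrt m/\xi\}$, then $\mathrm{err}\le CL^2\chi(t)^2/n$.

Here $\chi(T_3)\asymp\log m$ and $\sqrt m/(L\xi)=\tilde\Theta(\sqrt m)$. So when $n\gg L^2\log^2m$, item 2 reaches beyond $T_3$. It does not require attention among $\mu_1,\mu_2,\mu_3$ to be near uniform.

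## 4 Proof Outline: Three-phase Gradient Flow Analysis

### 4.1 Phases 1 and 2: The MLP Solves a Convex Problem

While attention is nearly uniform, each word's value is close to a signed sum of the accumulated weights of the samples containing it. This stays true as the MLP grows, because a conservation law prevents its direction from turning (Lemma C.2).

A comparison argument equalizes the accumulated weights within each type. An entropy inequality then drives them toward $w^*$ (Lemma C.3). Neither step estimates an individual gradient weight. The thresholds follow by evaluating the resulting classifier on typical sentences and on worst-case sentences.

### 4.2 End of Phase 2: Attention Leaves the Uniform State

The energy inequality shows that the instantaneous gradient also approaches its limit in mean square (Lemma C.4). The keys and queries therefore solve a linear equation generated by $\Gamma$, up to a small integrated error (Lemma C.5). Its solution gives the hyperbolic sine and the value $\rho_\star$.

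### 4.3 Phase 3: Training with Arbitrary Attention

The model is homogeneous in $(W,W_V)$ whatever the attention does. This gives a monotone normalized margin, and with it a bound on the total movement of the weights. Different training sentences have disjoint irrelevant words, so each type has a sentence whose irrelevant words have barely moved. A typical test sentence behaves like that one.

## 5 Discussion and Future Directions

The quadratic requirements of the earlier analysis are unnecessary. In Phase 2, generalization is decided by the ratio $n/L$, and attention becomes non-uniform only long after the task has been learned.

Our lower bounds concern this training procedure up to time $T_2$, and the threshold constants depend on Assumption 1. We do not determine the test loss or the attention pattern as $t\to\infty$. In particular, it remains open whether attention eventually memorizes irrelevant words in a way that destroys generalization. Repeated irrelevant words and discrete step sizes are other natural extensions.

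## A Gradient Flow Dynamical System

Put $\varepsilon=(\log m)^{-8}$, $\;\vartheta=\sigma_0/\sigma_1=\sqrt{\xi m_1/\lambda}$ and $s_0=\lambda^{-1/2}$. Condition 1 gives
$$L^{-1/2},\ \sqrt{2L\Lambda/m},\ \sqrt{m_1}/\lambda,\ L^2/d\ \le\varepsilon,\qquad L\vartheta^2\le\varepsilon^2,\qquad\sigma_0\sqrt{L\Lambda}\le s_0\le1 .$$
It also gives $\xi\le1$ and $\log(\sqrt m/\xi)\asymp\log m$. Assumption 1 gives $n(L-3)\le d$.

By rotation invariance, we take the $\mu_j$ to be the coordinate vectors and identify words with their indices. We write $i\ni j$ if training sentence $i$ contains word $j$. Abbreviate $W_K,W_Q,W_V$ by $K,Q,V$, and let a subscript $0$ denote initial values. Define
$$u=W^\top a,\quad U=|u|,\quad\hat u=u/U,\quad v=V^\top\hat u,\quad D=V-V_0,\quad Z=[K,Q],\quad S=K^\top Q/\sqrt m .$$
Then $G(\mu_j)=Uv_j$.

Let $z_i=y_iF(X^{(i)})$, $\;g_i=1/(1+e^{z_i})$, $\;\bar g=\frac1n\sum_ig_i$ and $w_i=g_i/(n\bar g)$. Thus $w$ is a probability vector. Let $p^{(i)}_{l,j}$ be the attention from word $l$ to word $j$ in sentence $i$, taken to be zero if either word is absent. Put
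$$\phi_i(j)=\sum_lp^{(i)}_{l,j},\qquad f^{(i)}_l=\sum_jp^{(i)}_{l,j}v_j,\qquad r=\sum_iw_iy_i\phi_i,\qquad M_{jl}=\sum_iw_iy_i\,p^{(i)}_{l,j}\big(v_j-f_l^{(i)}\big).$$
Then $z_i=Uy_i\,\phi_i\cdot v$ and $U\,v\cdot r=\sum_iw_iz_i$.

The flow exists for all time, since its displacement by time $t$ is at most $(t\widehat{\mathcal L}(0))^{1/2}$. We use the clock
$$s(t)=s_0+\int_0^t\bar g\,U\,dt .$$
A prime on a dynamical variable denotes $d/ds$, and unmarked integrals run over $[s_0,s]$. With $\mathcal H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, the chain rule gives
$$V'=\hat ur^\top,\qquad u'=\frac{m_1}{U}Vr,\qquad(U^2)'=2m_1\,v\cdot r,\qquad Z'=\frac{Z\mathcal H(M)}{\sqrt m}. \tag{3}$$
The squared norm of the full gradient is $\bar g^2(U^2|r|^2+U^2|Z'|_F^2+m_1|Vr|^2)$. Since $|Vr|\ge|v\cdot r|$,
$$-\widehat{\mathcal L}'\ge\bar gU\Big(|r|^2+|Z'|_F^2+\frac{m_1(v\cdot r)^2}{U^2}\Big). \tag{4}$$
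By (3), $uu^\top-m_1VV^\top$ is constant. Equivalently,
$$uu^\top=u_0u_0^\top+m_1\big(DD^\top+V_0D^\top+DV_0^\top\big). \tag{5}$$

We will also use
$$b_i=\int w_i,\qquad\bar r=\sum_iw_i\zeta_i,\qquad\bar v=\int\bar r=\sum_ib_i\zeta_i,\qquad r^*=\sum_iw_i^*\zeta_i,\qquad\theta=\beta r^*\in\mathbb R^d .$$
Lemma E.1 shows that the first three coordinates of $\theta$ are those in (2).

## B Initialization

**Lemma B.1.** With probability at least $1-\delta$, the following hold.

1. $U_0^2=(1+O(\varepsilon))\lambda$.
2. The vector $\omega=V_0^\top\hat u_0$ satisfies $|\omega_j|\le Cs_0/\sqrt L$ for all $j$, and $|\omega\cdot\zeta_i|\le Cs_0$ for all $i$. Its average over the irrelevant words is $O(s_0/L)$.
3. Let $\Xi\in\{K_0,Q_0,V_0\}$. Every $x\in\mathbb R^d$ with at most $L$ nonzero entries satisfies $|\Xi x|\le4\sqrt\xi|x|$. Every $x\in\mathbb R^n$ satisfies
$$\Big|\Xi\sum_ix_i\zeta_i\Big|\le C\sqrt\xi\Big(\Big|\sum_ix_i\zeta_i\Big|+\varepsilon|x|_1\Big).$$
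4. Fix an orthonormal basis of the range of $\mathcal H(\Gamma)$, which has dimension at most 6. If each of $x,y$ is one of these basis vectors or a coordinate vector of $\mathbb R^{2d}$, then $|x^\top(Z_0^\top Z_0-\xi I)y|\le\varepsilon\xi$.

*Proof.* We use two standard facts. A standard Gaussian $x\in\mathbb R^m$ satisfies $\big||x|^2/m-1\big|\le\tau$ except with probability $2e^{-m\tau^2/8}$, for $0<\tau<1$. A standard Gaussian $m\times k$ matrix has norm at most $\sqrt m+\sqrt k+\tau$ except with probability $2e^{-\tau^2/2}$ [Ver12, Corollary 5.35].

The first fact, polarization and a union bound give items 1 and 4. Given $u_0$, the entries of $\omega$ are independent $\mathcal N(0,\sigma_0^2)$. Gaussian tails and $\sigma_0\sqrt{L\Lambda}\le s_0$ then give item 2.

For item 3, take $k=\lfloor m/\Lambda\rfloor\ge L$ and $\tau=2\sqrt m$. Except with probability $2d^ke^{-2m}\le2e^{-m}$, every submatrix of $\Xi$ with at most $k$ columns has norm at most $4\sqrt\xi$. This proves the first claim. Sorting the entries of a general $x$ by size and cutting them into blocks of $k$ gives, as in [NT09],
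$$|\Xi x|\le4\sqrt\xi\big(|x|+|x|_1/\sqrt k\big).$$
The irrelevant parts of the $\zeta_i$ are orthogonal and have length at most $\sqrt L$. The images under $\Xi$ of their normalizations form a Gaussian matrix with $n\le d$ columns, so the same bound applies to that matrix. Use $\sqrt{L/k}\le\varepsilon$, and handle the first three coordinates by the first claim. ∎

All remaining arguments are deterministic on this event.

## C Training Dynamics: Phases 1 and 2

Define
$$\chi_s=\frac{s^2-s_0^2}{\beta^2L\sqrt m},\qquad h=\frac{\xi}{\sqrt m}e^{\|\Gamma\|\chi_s},\qquad\eta_s=\sqrt\varepsilon+\sqrt{s_0/s},$$
$$\bar Z=Z_0\exp\big(\tfrac12\chi_s\mathcal H(\Gamma)\big),\qquad\mathrm{len}(s)=\int|\hat u'| .$$
Let $s_2<s_3$ be the clock values at which $h=\varepsilon$ and $h=c_0$, where $c_0$ is a small constant. Both satisfy $s^2\asymp L\sqrt m\log m$.

**Definition C.1.** An interval $[s_0,\bar s]\subset[s_0,s_3]$ traversed by the flow is *regular* if the following hold throughout it:

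- (R1) $U^2\ge\lambda/4$ and $\mathrm{len}\le1/2$.
- (R2) $\int|r|^2\le C_1s$.
- (R3) $|Z-\bar Z|_F\le\sqrt\xi\,e^{\|\Gamma\|\chi_s/2}$.

We choose $C_1$ large, then $c_0$ small, then $m$ large. Lemmas C.2–C.5 concern a regular interval and strictly improve each condition. The constants in their conclusions do not depend on $C_1$ or $c_0$.

We first record what (R3) says about attention. Lemma B.1(4) gives $|\bar Z-Z_0|_F\le C\sqrt\xi e^{\|\Gamma\|\chi_s/2}$, so the same bound holds for $|Z-Z_0|_F$. With Lemma B.1(3), the restriction of $S$ to any $L$ distinct words therefore has norm at most $Ch\le1$. For words $j,l$ of training sentence $i$, it follows that
$$Lp^{(i)}_{l,j}=e^{S_{jl}}\big(1+O(h/\sqrt L)\big),\qquad\sum_{l:\,i\ni l}\big(Lp^{(i)}_{l,j}-1\big)^2\le Ch^2,\qquad\phi_i(j)=1+O(L^{-1/2}). \tag{6}$$
Each irrelevant word belongs to at most one training sentence, and $|y_i\phi_i-\zeta_i|\le C$. Hence (6) and Lemma B.1(3) give
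$$|r-\bar r|\le C\varepsilon(1+|r|),\qquad|V_0r|\le C\sqrt\xi(1+|r|). \tag{7}$$

We also use a consequence of integration by parts. Suppose $f\ge0$ and $\int f\le Ns$ for every $s$ in the interval. Then every nonnegative nonincreasing function $k$ on $(0,\infty)$ satisfies
$$\int kf\le N\int_0^sk. \tag{8}$$

### C.1 The Direction of the MLP Barely Moves

**Lemma C.2.** We have $\mathrm{len}\le\varepsilon$, $\;|r|\ge c$, and
$$U^2=(1+O(\varepsilon))(\lambda+m_1|D|_F^2)\ge c(\lambda+m_1s^2), \tag{9}$$
$$v_j=\omega_j+\sum_{i\ni j}(1+O(\varepsilon))\,y_ib_i+O(\varepsilon s/L)\qquad(j\in[d]). \tag{10}$$

*Proof.* In this proof, $C'$ may depend on $C_1$.

The vector $x=(2,2,-3,0,\dots,0)$ satisfies $x\cdot\zeta_i\ge1$ for all $i$. By (6), $x\cdot r\ge1/2$, so $|r|\ge c$. By (R1), any two values of $\hat u$ have inner product at least $1/2$. Thus $|D|_F\ge\hat u^\top Dx/|x|\ge c(s-s_0)$. Since $m_1s_0^2\le\lambda$, this gives $\lambda+m_1|D|_F^2\ge c(\lambda+m_1s^2)$.

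By (7) and (R2), $\int|V_0r|\le C'\sqrt\xi s$. The trace of (5) is
$$U^2=U_0^2+m_1|D|_F^2+2m_1\int\hat u^\top V_0r. \tag{11}$$
The last term has absolute value at most $C'm_1\sqrt\xi s\le C'\vartheta(\lambda+m_1s^2)$. As $\vartheta\le\varepsilon^2$, (9) follows.

Next let $y$ be a unit vector orthogonal to $\hat u(s)$. Then $D^\top y=\int(\hat u\cdot y)r$, and $|\hat u\cdot y|\le\mathrm{len}(s)$ inside this integral. Evaluating the quadratic form (5) at $y$ gives
$$|D^\top y|^2\le2|V_0D^\top y|\le C'\sqrt\xi\,s\,\mathrm{len}(s).$$
This bounds $\|(I-\hat u\hat u^\top)D\|^2$. Put $\hat s=s\sqrt{m_1/\lambda}$. From $\hat u'=m_1(I-\hat u\hat u^\top)Vr/U^2$, (7) and (9),
$$|\hat u'|\le C'\sqrt{m_1/\lambda}\;(1+|r|)\,\frac{\vartheta+\sqrt{\vartheta\,\mathrm{len}}}{(1+\hat s)^{3/2}} .$$
Integrating with (8) gives $\mathrm{len}\le C'(\vartheta+\sqrt{\vartheta\,\mathrm{len}})\min\{1,\hat s\}$. This implies first $\mathrm{len}\le C'\vartheta$, and then
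$$\mathrm{len}\le C'\vartheta\min\{1,\hat s\}\le\varepsilon .$$

Finally, $v=\omega+V_0^\top(\hat u-\hat u_0)+D^\top\hat u$. Each coordinate of the middle term has size at most $C'\sqrt\xi\vartheta\hat s=C'\vartheta^2s\le\varepsilon s/L$. The last term is $\int(\hat u\cdot\hat u(s))\,r$. Together with (6), this proves (10). ∎

### C.2 Balancing of the Accumulated Gradients

Put $R=Us$, and note that $R\ge c$.

**Lemma C.3.** We have $|\bar v-sr^*|\le C\eta_ss$, and
$$v_j=\frac s\beta\theta_j+O(\eta_ss)\quad(j\le3),\qquad v_j=\omega_j+\frac s\beta\theta_j+O\Big(\frac{\eta_ss}L\Big)\quad(j\ge4), \tag{12}$$
$$z_i=\frac R\beta\max\{1,\gamma_k\}+O(\eta_sR)\quad(i\in I_k),\qquad\rho=\frac R\beta+O(\eta_sR). \tag{13}$$
Moreover,
$$U^2\asymp\lambda+m_1s^2,\qquad\eta_s\asymp\sqrt\varepsilon+R^{-1/2},\qquad\max\{c,\,1-C\eta_s\}\le\bar g/\widehat{\mathcal L}\le1 .$$

*Proof.* **Within a type.** Let $N_k\in[L-3,L]$ be the number of irrelevant words in a sentence of type $k$. By (6), (10) and Lemma B.1(2),
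$$|z_i/U-\zeta_i\cdot\bar v|\le\mathcal E(s):=C\big(\varepsilon s+\varepsilon L\max_{i'}b_{i'}+s_0\big).$$
For $i,i'\in I_k$, we have $(\zeta_i-\zeta_{i'})\cdot\bar v=N_k(b_i-b_{i'})$. This quantity starts at zero. Whenever it exceeds $2\mathcal E$, we have $z_i>z_{i'}$, hence $w_i<w_{i'}$, and it decreases. Since $\mathcal E$ is nondecreasing,
$$N_k|b_i-b_{i'}|\le2\mathcal E .$$
Each type contains a sample with $b_i\le6s/n\le6s/L$. Therefore $L\max_ib_i\le6s+C\mathcal E$. This gives $L\max_ib_i\le Cs$ and $\mathcal E\le C(\varepsilon s+s_0)$. At $s=s_0$ we obtain $|z_i|\le C$, so $\widehat{\mathcal L}(0)\asymp1$.

**Across types.** We have $z_i=-\log g_i-\ell(z_i)$, and relative entropy is nonnegative. Hence
$$\sum_iw_iz_i\le-\log\bar g-\sum_iw_i\log(nw_i)\le-\log\bar g .$$
Jensen's inequality and $w_i^*\le6/n$ give
$$\sum_iw_i^*z_i\ge-\log(6\bar g)-6\widehat{\mathcal L}(0).$$
So $\sum_i(w_i-w_i^*)z_i\le C$, and therefore $\bar v\cdot(\bar r-r^*)\le C/U+2\mathcal E$. Lemma E.1(2) gives $r^*\cdot(\bar r-r^*)\ge-C/L$. Thus
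$$\tfrac12\big(|\bar v-sr^*|^2\big)'=(\bar v-sr^*)\cdot(\bar r-r^*)\le C(\varepsilon s+s_0).$$
The initial value of $|\bar v-sr^*|^2$ is $O(s_0^2)$, so $|\bar v-sr^*|\le C\eta_ss$.

Apply Lemma E.1(3) to the numbers $b_i-sw_i^*$, whose sum is $-s_0$. Their sum over each type is $O(\eta_ss)$. With the estimate within a type, this gives $b_i=sw_i^*+O(\eta_ss/L)$. Now (12) follows from (10). The formula for $z_i$ follows from the bound on $\mathcal E$ and Lemma E.1(2).

**The remaining claims.** The formula for $z_i$ gives $|v\cdot r|\le Cs$. By (3) and (9), $U^2\asymp\lambda+m_1s^2$. Consequently $c/R\le s_0/s\le C(1/R+\varepsilon)$, which proves the claim about $\eta_s$.

It follows that $\min_iz_i\ge R/(2\beta)-C$, so $\ell(z_i)\asymp e^{-z_i}$. Half of the samples have type 1, and $\gamma_1<1$. This gives the formula for $\rho$. Finally, $(1+e^{-z_i})^{-1}\le g_i/\ell(z_i)\le1$ gives the bounds on $\bar g/\widehat{\mathcal L}$. ∎

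**Lemma C.4.** We have
$$\int|r|^2\le Cs,\qquad\int|\bar r-r^*|^2\le C\eta_ss,\qquad U^2=(1+O(\eta_s))\big(\lambda+m_1s^2/\beta\big).$$

*Proof.* Let $q=\bar g/\widehat{\mathcal L}$. By (3) and (4),
$$\Big(\frac\rho U\Big)'\ge q|r|^2+\frac{m_1}{U^2}(v\cdot r)\Big(q\,v\cdot r-\frac\rho U\Big).$$
By (13), $\;s/\beta-C\eta_ss\le v\cdot r\le Cs$ and $\rho/U=s/\beta+O(\eta_ss)$. If $v\cdot r\ge0$, the last bracket is at least $-C\eta_ss$. If $v\cdot r<0$, then $|v\cdot r|\le C\eta_ss$ and the bracket is $O(s)$. In both cases, (9) shows that the last term is at least $-C\eta_s$.

Since $\int\eta_s\le2\eta_ss$, integration gives
$$\int q|r|^2\le s/\beta+C\eta_ss .$$
As $q\ge c$, the first claim follows. Next, $1-q\le C\eta_s$, (8) and (7) give $\int|\bar r|^2\le s/\beta+C\eta_ss$. Hence
$$\int|\bar r-r^*|^2=\int|\bar r|^2-2r^*\cdot\bar v+s|r^*|^2\le C\eta_ss,$$
by Lemma C.3 and $|r^*|^2=1/\beta+O(1/L)$.

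Finally, $\mathrm{len}\le\varepsilon$ and (7) give $|D-\hat u\bar v^\top|_F\le C\varepsilon s$. Thus $|D|_F=s/\sqrt\beta+O(\eta_ss)$, and (9) gives the last claim. ∎

### C.3 Evolution of Keys and Queries

Put $\iota=\eta_s+|\bar r-r^*|+h$ and $\mathcal I(s)=\int\iota\,\chi_s'$.

**Lemma C.5.** We have $|Z-\bar Z|_F\le C\sqrt\xi\,e^{\|\Gamma\|\chi_s/2}\,\mathcal I$, and
$$\mathcal I\le\frac{Cs^2\sqrt{\eta_s}}{L\sqrt m}+Ch\min\{1,\chi_s\},\qquad\frac{s^2\sqrt{\eta_s}}{L\sqrt m}\le\frac C{\log m}. \tag{14}$$

*Proof.* Let $E=M-s\Gamma/(\beta^2L)$. We first show that
$$|E|_F\le C\iota s/L,\qquad|Z_0\mathcal H(E)|_F\le C\sqrt\xi\,\iota s/L. \tag{15}$$
The two blocks of $Z_0\mathcal H(E)$ are $Q_0E^\top$ and $K_0E$. By (12), $|v_j|\le Cs$ for $j\le3$. By (12) and (6), all $v_j$ with $j\ge4$ and all $f_l^{(i)}$ are $O(\eta_ss/\sqrt L)$. We split $E$ by rows.

*Rows $j\ge4$.* Here $\Gamma$ vanishes. Sentence $i$ contributes at most $L^2$ entries, each of size $O(w_i\eta_ss/L^{3/2})$. Different sentences use different rows. Since $(L-3)\sum_iw_i^2\le|\bar r|^2$, this part of $E$ has Frobenius norm at most $C\eta_s|\bar r|s/L\le C\iota s/L$.

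Each of its rows, and each of its columns $l\ge4$, has at most $L$ nonzero entries. Each column $l\le3$ is a convex combination of vectors with at most $L$ nonzero entries and length $O(\eta_ss/L)$. Lemma B.1(3) now gives (15) for this part.

*Rows $j\le3$.* By (6) and the bound on $f^{(i)}_l$, row $j$ of $E$ equals
$$\frac1L\sum_{i\ni j}\Big(v_jw_i-\frac s\beta\theta_jw_i^*\Big)\zeta_i+\sum_{i\ni j}w_ie_{ij},$$
where each $e_{ij}$ has at most $L$ nonzero entries and length $O((h+\eta_s)s/L)$.

The vector $\sum_{i\ni j}(w_i-w_i^*)\zeta_i$ has length $O(|\bar r-r^*|)$. Indeed, its irrelevant part is a subvector of $\bar r-r^*$, and Lemma E.1(3) bounds its first three coordinates. By (12), the first sum in the display therefore has length $O(\iota s/L)$. Its coefficients have $\ell_1$ norm $O(s/L)$. Each column of this part of $E$ has at most three nonzero entries. Lemma B.1(3) again gives (15).

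Now $Y=Z-\bar Z$ starts at zero and satisfies
$$Y'=\tfrac12\chi_s'\,Y\mathcal H(\Gamma)+Z\mathcal H(E)/\sqrt m .$$
By (15) and the bound on $|Z-Z_0|_F$, the last term has Frobenius norm at most $C\sqrt\xi e^{\|\Gamma\|\chi_s/2}\iota\chi_s'$. Variation of constants gives the bound on $Y$.

The first bound in (14) follows from Lemma C.4, Cauchy–Schwarz and $h'=\|\Gamma\|\chi_s'h$. For the second, $s^2\sqrt{\eta_s}$ is increasing in $s$. At $s_3$ we have $s^2\le CL\sqrt m\log m$ and $\sqrt{\eta_s}\le C(\log m)^{-2}$. ∎

### C.4 Proof of Theorem 3.1

Conditions (R1)–(R3) hold strictly at $s_0$. On a regular interval, Lemma C.2 strictly improves (R1). Lemma C.4 improves (R2) if $C_1$ is large, and Lemma C.5 improves (R3) if $c_0$ is small. By Lemma C.3, $\rho$ is bounded on regular intervals, so $ds/dt\ge ce^{-\rho}\sqrt\lambda$ is bounded away from zero. By continuity, the flow reaches $s_3$ in finite time, and $[s_0,s_3]$ is regular. Let $T_2,T_3$ be the times at which $s=s_2,s_3$.

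By (4) and Lemmas C.2 and C.3,
$$-\frac{d\widehat{\mathcal L}}{dt}\ge\bar g^2U^2|r|^2\ge cU^2\widehat{\mathcal L}^2\ge c\lambda\widehat{\mathcal L}^2. \tag{16}$$
Hence $\widehat{\mathcal L}\le C/(1+\lambda t)$ on $[0,T_3]$. Let $T_1$ be the first time at which $\rho$ reaches a sufficiently large constant. Then $T_1=O(1/\lambda)$.

On $[T_1,T_3]$, Lemmas C.3 and C.4 and the definition of $P$ give
$$\eta_s\asymp\eta,\qquad s\ge2s_0,\qquad\rho=(1+O(\eta))R/\beta,\qquad\chi(t)=(1+O(\eta))\chi_s. \tag{17}$$
The formula for $G$ now follows from (12).

The loss bound gives $\rho\ge\log(\lambda t)-C$. For the reverse inequality, consider the clock interval $[s-1/U(s),s]$. By Lemmas C.3 and C.4, both $U$ and $\rho$ vary on it by factors $1+O(\eta)$. Since $dt/ds\ge e^\rho/U$,
$$t\ge c\,e^{(1-C\eta)\rho}/U^2 .$$
Also $U^2\le\lambda R^2$. Therefore $\log(\lambda t)\ge(1-C\eta)\rho$.

At $s_2$ and at $s_3$, we have $\|\Gamma\|\chi_s=(1+o(1))\log(\sqrt m/\xi)$. By (17), $\rho=(1+o(1))\rho_\star$ at both times. Since $\log\lambda=o(\rho_\star)$, the same holds for $\log T_2$ and $\log T_3$.

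Finally, for $t\le T_2$ every entry of $S$ is $O(h)=O(\varepsilon)$. This proves the last item. ∎

### C.5 Proof of Theorem 3.2

Let $t\le T_2$, and consider any sentence of type $k$, possibly with repeated words. Each position receives total attention $1+O(h)$. By (12), the absolute values of $v$ over the sentence sum to $O(s+\sqrt Ls_0)$.

We have $h\sqrt Ls_0\le C\eta_ss$. Indeed, if $\chi_s\le1$ then $h\le C/\sqrt L$, and otherwise $s\ge c\sqrt Ls_0$. Thus (12) gives
$$yF(X)=\frac R\beta(\gamma_k+y\Sigma_1)+y\Sigma_2+O(\eta_sR), \tag{18}$$
where $\Sigma_1=\sum\theta_{x_l}$ and $\Sigma_2=U\sum\omega_{x_l}$, both summed over the irrelevant positions.

**Moments.** Condition on the type. At most $nL$ irrelevant words have $\theta_j\ne0$, and for these $\theta_j=O(1/n)$. Hence $\mathbb E|\Sigma_1|\le CL^2/d\le C\varepsilon$. If $R=O(n)$, then also
$$\mathbb E\,e^{2R|\Sigma_1|/\beta}\le(1+CLR/d)^L\le e^{C\varepsilon R}.$$
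The terms of $\Sigma_2$ are independent, have size $O(Us_0/\sqrt L)$, and have mean $O(Us_0/L)$. Lemma C.3 gives
$$(Us_0)^2\le C(1+m_1s^2/\lambda)\le C(1+\varepsilon R).$$
By Hoeffding's lemma, $\mathbb Ee^{2|\Sigma_2|}\le e^{C\eta_sR}$. Jensen's inequality then gives
$$\mathbb E\,|yF(X)-\gamma_kR/\beta|\le C\eta_sR. \tag{19}$$

**Item 1.** We have $\gamma_2=\gamma_3=\alpha$ and $\gamma_1,\gamma_4\ge c$. Apply Markov's inequality to (19). Types 2 and 3 have total probability $1/3$.

**Item 2 and the final claim.** Markov's inequality for type 2 gives
$$\mathcal L\ge\tfrac1{12}\,\ell\big(\alpha R/\beta+C\eta_sR\big).$$
With (17), this is the lower bound on $\mathcal L$ in item 2. If $\kappa\le3-\epsilon$, then $\alpha\le-c(\epsilon)$. Since $\eta_sR\le C(\sqrt\varepsilon R+\sqrt R)$, the argument of $\ell$ is then at most $C(\epsilon)$ on all of $[0,T_2]$. This proves the final claim.

For the upper bound, use $\ell(z)\le e^{-z}$, (18) and Cauchy–Schwarz. These give $\mathcal L\le e^{-(\alpha-C\eta)\rho}$ when $\rho\le n$. For every $t\in[T_1,T_2]$, (19) also gives
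$$\mathcal L\le1+\mathbb E|F|\le C\rho\le e^{C\eta\rho}.$$
This covers negative exponents in both items 2 and 3.

**Item 3.** By Lemma E.1, $\;-(1-\gamma_2)\le\Sigma_1\le1-\gamma_1$. Hence every sentence satisfies
$$\gamma_k+y\Sigma_1\ge\gamma_1+\gamma_2-1=\alpha' .$$
With (18) and the moment bound for $\Sigma_2$, this gives $\mathcal L\le e^{-(\alpha'-C\eta)\rho}$.

Conversely, take a positive training sentence and replace $\mu_2$ by a second copy of one of its irrelevant words. The new sentence has type 2. It satisfies $\Sigma_1=1-\gamma_1+O(1/L)$, and $\Sigma_2=O(Us_0)$ by Lemma B.1(2). Its margin is therefore $(\alpha'+O(\eta))\rho$. Its permutations have the same margin, and their total probability is at least $d^{-L}\ge e^{-L\Lambda}$. Thus
$$\mathcal L\ge e^{-L\Lambda}\,\ell\big((\alpha'+C\eta)\rho\big).\qquad∎$$

### C.6 Proof of Theorem 3.3

Write $\bar Z=Z_0(I+J)$. The matrix $J$ is symmetric and supported on the range of $\mathcal H(\Gamma)$, and $\|J\|\le e^{\|\Gamma\|\chi_s/2}-1$. By Lemma B.1(4), entry by entry,
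$$\bar Z^\top\bar Z-Z_0^\top Z_0=\xi\big(e^{\chi_s\mathcal H(\Gamma)}-I\big)+O\big(\varepsilon\xi(e^{\|\Gamma\|\chi_s}-1)\big).$$
The upper-right block of $e^{\chi_s\mathcal H(\Gamma)}$ is $\sinh(\chi_s\Gamma)$. By Lemma C.5, each entry of $Z^\top Z-\bar Z^\top\bar Z$ is $O(\xi e^{\|\Gamma\|\chi_s}\mathcal I)$.

For $t\ge T_1$, (14) and (17) give $\chi_s\sqrt\eta\le C/\log m$ and
$$\mathcal I\le C\min\{1,\chi_s\}\Big(\frac1{\log m}+\rho^{-1/4}+h\Big).$$
Also $e^{\|\Gamma\|\chi_s}\min\{1,\chi_s\}\le C\sinh(\|\Gamma\|\chi_s)$. This proves the estimate with $\chi_s$ in place of $\chi(t)$.

By (17), $|\chi(t)-\chi_s|\le C\eta\chi_s=o(1)$. Replacing $\chi_s$ by $\chi(t)$ changes the main term by $O(\xi\eta\chi_se^{\|\Gamma\|\chi_s})$, which is within the stated error.

At $T_3$ we have $h=c_0$, and the initial scores are $o(1)$. Take $c_0$ small and $m$ large. The estimate and Lemma E.2 then give $S_{12},S_{21}\ge cc_0$ and $S_{31},S_{32}\le-cc_0$. The first formula in (6) completes the proof. ∎

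## D Training Dynamics: Phase 3

Let $t\ge T_2$. Since $\rho(T_2)\gg\Lambda\ge\log n$, the smoothed margin $\tilde\rho=\ell^{-1}(n\widehat{\mathcal L})$ satisfies
$$0<\tilde\rho\le\min_iz_i,\qquad\tilde\rho\asymp\rho .$$
In particular, $\bar g\asymp\widehat{\mathcal L}$, and $U$ is increasing by (3). Put $\psi=\tilde\rho/U$. Then $\psi\le v\cdot r$ and $\psi(T_2)\asymp s_2$.

Put $\tau=4L\sqrt\xi$. Since $|r|_1\le L$, Lemma B.1(3) gives $|V_0r|\le\tau$ for any attention pattern. Condition 1 gives $\tau/s_2\le C\Lambda^{A/2}m^{-1/4}\le\varepsilon$.

**Lemma D.1.** For $t\ge T_2$, the function $\psi$ is increasing, $|r|\ge c$, and
$$s+|D|_F+|Z-Z_0|_F\le C\psi .$$

*Proof.* We have $g_i=1-e^{-\ell(z_i)}$, and $1-e^{-x}$ is subadditive on $[0,\infty)$. Hence $n\bar g\ge1/(1+e^{\tilde\rho})$, and so $\tilde\rho'\ge-\widehat{\mathcal L}'/\bar g$. By (3) and (4),
$$\psi'\ge|r|^2+|Z'|_F^2+\frac{m_1}{U^2}(v\cdot r)(v\cdot r-\psi)\ge|r|^2+|Z'|_F^2. \tag{20}$$
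Also $0<\psi-\tau\le\hat u^\top Dr\le|D|_F|r|$. Therefore
$$\frac{\psi'}{\psi-\tau}\ge\frac{|r|}{|D|_F}\ge\frac{(|D|_F)'}{|D|_F}.$$
So $(\psi-\tau)/|D|_F$ is nondecreasing, and it is at least $c$ at $T_2$. This gives $|D|_F\le C\psi$ and $|r|\ge c$. Then (20) gives $s\le C\psi$.

By Cauchy–Schwarz and (20), $|Z-Z(T_2)|_F^2\le s\psi$. Finally, $|Z(T_2)-Z_0|_F^2\le C\varepsilon\sqrt m\le C\psi^2$. ∎

### D.1 Proof of Theorem 3.4, Item 1

By Lemma D.1, (16) holds for all $t$. This proves $\widehat{\mathcal L}\le C/(1+\lambda t)$. For the rest of this subsection, constants may depend on the problem instance, and $t$ is large.

We have $\psi/L\le|V|_F\le|V_0|_F+C\psi$, and $U^2-m_1|V|_F^2$ is constant. Since $U\psi=\tilde\rho\to\infty$, it follows that $U\asymp\psi\asymp|V|_F$ and $U^2\asymp\rho$. By (16),
$$\frac d{dt}\frac1{\widehat{\mathcal L}}\ge c\rho\ge c\log t .$$
Hence $\widehat{\mathcal L}=O(1/(t\log t))$.

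On the other hand, $|z_i|\le LU|V|_F\le CU^2$. So (3) gives $\frac d{dt}\log U^2\le C\widehat{\mathcal L}$. As $U^2\ge c\log t$,
$$\int_0^t\widehat{\mathcal L}\,dt\ge c\log\log t .$$
This rules out $\widehat{\mathcal L}=o(1/(t\log t))$ as $t\to\infty$. ∎

### D.2 Proof of Theorem 3.4, Item 2

Let $N=\min\{\sqrt{nm},\,m/\xi\}$, and choose small constants $c_1\ll c_2$. Suppose first that $\psi^2\le c_1N$ at the time considered. For a sentence $X$, define
$$\Delta(X)^2=\sum_{l:\,x_l\text{ irrelevant}}\big(|Dx_l|^2+|(K-K_0)x_l|^2+|(Q-Q_0)x_l|^2\big).$$
Call $X$ *quiet* if $\Delta(X)\le c_2\sqrt m/\psi$.

By Lemma D.1 and Assumption 1, each type has a training sentence with $\Delta^2\le C\psi^2/n$. This sentence is quiet. A test sentence satisfies $\mathbb E\Delta^2\le CL\psi^2/d\le C\psi^2/n$. By Markov's inequality, it is quiet except with probability $C\psi^4/(nm)$.

**Quiet sentences are classified correctly.** Every key and query has length $O(\psi)$. In a quiet sentence, a score involving an irrelevant word therefore has size at most
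$$\frac{C\psi}{\sqrt m}\Big(\sqrt\xi+\frac{c_2\sqrt m}\psi\Big)\le C(\sqrt{c_1}+c_2)=:c_3 .$$
Each position thus receives total attention at most $3+e^{2c_3}$. The absolute values of $v$ at the irrelevant positions sum to at most $\tau+\sqrt L\Delta\le C\varepsilon\psi$, where we used $\psi^2\ge cL\sqrt m$.

Let $F_k^\circ$ be the value of $F/U$ obtained by setting to zero the values of the irrelevant words and all scores involving them. At the given time, it depends only on the type $k$. Zeroing those scores changes each attention probability by a factor between $e^{-2c_3}$ and $e^{2c_3}$. Since $|v_j|\le C\psi$ for $j\le3$, every quiet sentence of type $k$ satisfies
$$|F(X)/U-F_k^\circ|\le C(c_3+\varepsilon)\psi\le\psi/4 .$$
The quiet training sentence of type $k$ has $yF/U\ge\psi$. Hence every quiet sentence of that type has $yF/U\ge\psi/2$. We conclude that
$$\mathrm{err}\le C\psi^4/(nm). \tag{21}$$

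**Converting $\psi$ to $\chi$.** The same argument gives
$$\tfrac34\psi\le|F_k^\circ|\le4\sum_{j\le3}|v_j|\le C(|D|_F+\sqrt\xi),$$
so $|D|_F\ge c\psi$. The last term in (11) has size at most $2m_1\tau s\le C\varepsilon m_1\psi^2$. Hence $U^2\ge c(\lambda+m_1\psi^2)$, and so
$$\rho^2\ge c\,\psi^2(\lambda+m_1\psi^2).$$
By the definition of $P$, this implies
$$\psi^2\le CL\sqrt m\,\chi(t). \tag{22}$$

At $T_2$, (22) holds by (17), without the assumption $\psi^2\le c_1N$. The function $\chi(t)$ is nondecreasing, and the hypothesis of the theorem reads $L\sqrt m\,\chi(t)\le cN$. If $c$ is small, (22) therefore strictly improves the bound $\psi^2\le c_1N$. By continuity, that bound holds throughout $[T_2,t]$. Combining (21) and (22) gives $\mathrm{err}\le CL^2\chi(t)^2/n$. ∎

## E Auxiliary Results

**Lemma E.1.** The minimizer of (1) is given by (2). The following hold uniformly for $\kappa\ge1$.

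1. The numbers $\theta_1,-\theta_3,\gamma_1,\gamma_4,\beta_1,\beta_2,\beta$ are all $\asymp1$. Also $\alpha=\gamma_2=\gamma_3=\min_k\gamma_k$, $\;\gamma_1<1$, $\;\gamma_1+\gamma_2-1=\alpha'$ and $w_i^*\le6/n$.
2. The vector $\theta=\beta r^*$ has first coordinates $(\theta_1,\theta_2,\theta_3)$. On an irrelevant word of a sentence $i\in I_k$, it equals $y_i(1-\gamma_k)_+/L=O(1/n)$. It vanishes on unused words. Moreover,
$$\zeta_i\cdot\theta=\max\{1,\gamma_k\}+O(1/L),\qquad|r^*|^2=1/\beta+O(1/L).$$
3. For $x\in\mathbb R^n$ and each $k$,
$$\Big|\sum_{i\in I_k}x_i\Big|\le C\Big(\Big|\sum_ix_i\zeta_i\Big|+\Big|\sum_ix_i\Big|\Big).$$

*Proof.* The objective is strictly convex, and its stationarity condition is $(\theta_1,\theta_2,\theta_3)=\sum_k\beta_k\pi_k$. When $\theta_1=\theta_2$ and $\gamma_1,\gamma_2<1$, this reads
$$6\theta_1=\kappa(2-7\theta_1-4\theta_3),\qquad6\theta_3=\kappa\big(1-8\theta_1-5\theta_3-(1+\theta_3)_+\big).$$
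Substitution shows that (2) solves these equations. The two cases of (2) correspond to $\theta_3\ge-1$ and $\theta_3<-1$. In these cases, $(\gamma_1,\gamma_2)$ equals, respectively,
$$\frac{(4\kappa^2+12\kappa,\ 2\kappa^2-6\kappa)}{5\kappa^2+39\kappa+18}\qquad\text{and}\qquad\frac{(\kappa^2+10\kappa,\ \kappa^2-6\kappa)}{\kappa^2+24\kappa+12}.$$
So $\gamma_2<\gamma_1<1$, as required. Also $\gamma_4-\gamma_2=\theta_1>0$.

The seven numbers in item 1 are continuous and positive on $[1,\infty)$. As $\kappa\to\infty$, they tend to $2,3,1,3,7,5,17$. The rest of item 1 follows from the definitions.

The coordinates of $\theta$ follow from stationarity and Assumption 1. They give
$$\zeta_i\cdot\theta=\gamma_k+(1-O(1/L))(1-\gamma_k)_+ .$$
Since $w_i^*>0$ only when $\gamma_k<1$, we get $r^*\cdot\theta=1+O(1/L)$. This proves item 2.

The only linear relation among the patterns, up to scale, is $\pi_1+\pi_2+\pi_3-\pi_4=0$. Its coefficients do not sum to zero. Hence the four vectors $(\pi_k,1)\in\mathbb R^4$ are linearly independent, which proves item 3. ∎

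**Lemma E.2.** We have $\|\Gamma\|\asymp1$. For all $\chi>0$, $j\le3$ and $l\le2$,
$$\operatorname{sign}(\theta_j)\,\sinh(\chi\Gamma)_{jl}\asymp\sinh(\chi\|\Gamma\|).$$

*Proof.* Row $j$ of $\Gamma$ is $\theta_j\nu_j^\top$, where $\nu_j=\beta\sum_{i\ni j}w_i^*\zeta_i$. The first three coordinates of $\nu_1,\nu_2,\nu_3$ are
$$(\theta_1,\beta_1,\theta_1),\qquad(\beta_1,\theta_1,\theta_1),\qquad(\theta_1,\theta_1,\theta_3).$$
Their irrelevant parts have length $O(1)$ and nonnegative inner products. Also $\nu_3=\theta$, so $\nu_j\cdot\nu_3\ge c$ by Lemma E.1(2). Thus every inner product $\nu_j\cdot\nu_{j'}$ lies in $[c,C]$.

Let $\Gamma_+$ be the $3\times d$ matrix with rows $|\theta_j|\nu_j^\top$. All entries of $\Gamma_+\Gamma_+^\top$, and all entries of the first two columns of $\Gamma_+$, lie in $[c,C]$. By the Perron–Frobenius theorem, the top eigenvalue $\|\Gamma\|^2\asymp1$ has an eigenvector whose entries are all $\asymp1$. Each of those two columns lies entrywise between two constant multiples of this eigenvector. Hence every entry of $(\Gamma_+\Gamma_+^\top)^q\Gamma_+\mu_l$ is $\asymp\|\Gamma\|^{2q+1}$, uniformly in $q$. Summing the series proves the claim. ∎
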